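\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\codim}{codim}

\title{A classification of the anisotropic critical exponents\\ of H\"older textures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clausel and Vedel showed that the critical Besov exponent of a planar operator scaling Gaussian field is largest when the anisotropy $D$ of the space is that of the field, whatever the integrability index $p$. We ask how this exponent can depend on $(D,p)$ for other textures. We determine all the possibilities for compactly supported H\"older functions on $\R^d$ with finite smoothness in every direction, and for diagonalizable anisotropies which need not commute: the restrictions that hold for fixed $D$ and for fixed $p$ are the only ones. For these functions the optimal exponent is concave in $1/p$. The orientation of the optimal anisotropy can change with $p$, but only where eigenvalues meet. We also find the best bound that the exponents impose on the Hausdorff dimension of the set where the pointwise H\"older exponent is less than a given number.
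\end{abstract}

\section{Introduction and motivations}

Images of bone, rock or clouds are often smoother in some directions than in others, and their roughness is often spread unevenly in space. The first feature is measured by varying the anisotropy $D$ of a Besov space $B^s_{p,q}(\R^d,D)$, and the second by varying $p$. A function thus has a \emph{table} of critical exponents, with one row for each $D$ and one column for each $p$.

Clausel and Vedel studied this table for the operator scaling Gaussian fields of \cite{BMS}. Once the trace of $D$ is normalized, each column is largest at the anisotropy of the field, and its maximum is the Hurst index. They proved this among commuting matrices in any dimension \cite{CVa}, and among all diagonalizable matrices in the plane \cite{CVb}. For these fields the answer does not depend on $p$. For an intermittent texture, can the best anisotropy depend on $p$, and can it turn as $p$ varies? More generally, which tables exist?

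A single row is well understood. For the isotropic row, Jaffard \cite{J00} showed that the possible exponents are the concave functions of $1/p$ with slopes in $[0,d]$, and he found the largest spectrum of singularities compatible with such a function; see \cite{BaS} for later developments. A single column is governed by the triangle inequality for increments, used in \cite{DH,BE,CVb}. Multifractal formalisms have been developed for one anisotropy \cite{B98}, for anisotropies with common axes \cite{ACJRV}, and along a given direction \cite{BBBH}. Anisotropic Besov spaces have been compared with each other and with Sobolev spaces in \cite{CF,BF}. To our knowledge the whole table has not been characterized, even for anisotropies with common axes.

We characterize it for compactly supported H\"older functions with finite smoothness in every direction. A table exists as soon as each row and each column is possible on its own. The main step shows that such a table is an infimum of tables of lacunary operator scaling patterns. From this we describe how the optimal anisotropy depends on $p$. We then compute the best bound on the size of the singular sets that follows from the table, which can be strictly smaller than the isotropic bound. All statements concern critical exponents; we say nothing about endpoint spaces.

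Section~\ref{s:model} introduces the lacunary patterns and Section~\ref{s:smooth} the exponents. The results are stated in Section~\ref{s:main} and proved in Sections~\ref{s:p1}--\ref{s:p3}.

Throughout, $d\ge2$ and $\tau=1/p$. The variable $\tau$ ranges over an interval $J$, which may be either $[0,1]$ or $[0,\infty)$. We write $\cD$ for the set of real diagonalizable $d\times d$ matrices with positive eigenvalues, and $\cD_d$ for those of trace $d$. Eigenvalues are listed in nondecreasing order. Lebesgue measure is denoted by $|\cdot|$.

\section{Presentation of the model}\label{s:model}

Let $E\in\cD$ have eigenvalues $\lambda_i$ and eigenvectors $e_i$. For $v=\sum v_ie_i$ put
\[
\lambda_E(v)=\max\{\lambda_i:\ v_i\neq0\},\qquad \lambda_E(0)=0 .
\]
For small $r$, the central chord of $r^E[-1,1]^d$ in the direction $v$ has length of order $r^{\lambda_E(v)}$.

Call $\theta:\R^d\to[0,\infty)$ a \emph{weight} if it vanishes exactly at $0$ and all the sets $\{\theta\le a\}$, $a>0$, are linear subspaces. Each $\lambda_E$ is a weight. Conversely, the sublevel sets of a weight form a finite chain. If $(e_i)$ is a basis adapted to this chain, then $\theta=\lambda_E$ with $Ee_i=\theta(e_i)e_i$. Every nonzero vector belongs to an adapted basis. Two matrices are \emph{equivalent} if they have the same weight. We have
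\begin{gather}
\theta(v\pm w)=\max(\theta(v),\theta(w))\quad\text{if }\theta(v)\ne\theta(w),\label{e:iso}\\
\Tr\theta:=\Tr E=\int_0^\infty\codim\{\theta\le a\}\,da .\label{e:trace}
\end{gather}
The mismatch between two anisotropies is measured by
\[
\kappa(D,E)=\min_{v\ne0}\frac{\lambda_D(v)}{\lambda_E(v)} .
\]
This minimum is attained on any eigenbasis of $D$. Indeed, one of the basis vectors $e$ occurring in $v$ has $\lambda_E(e)\ge\lambda_E(v)$, while $\lambda_D(e)\le\lambda_D(v)$. By \eqref{e:trace}, $\kappa(D,E)\le1$ for $D,E\in\cD_d$, with equality exactly when $D$ and $E$ are equivalent.

\begin{definition}
A \emph{mode} is a triple $m=(E,H,c)$ with $E\in\cD$, $H>0$ and $0\le c\le\Tr E$. We put
\[
s_m(\tau,v)=\frac{H+c\tau}{\lambda_E(v)},\qquad \tau\in J,\ v\neq0 .
\]
\end{definition}

A mode describes bumps of height $r^H$ and shape $r^E$ which fill a proportion $r^c$ of space. Multiplying the triple by a positive number does not change $s_m$, so one may assume $\Tr E=d$. The case $c=0$ has the scaling of the fields of \cite{BMS}, and the case $E=I$ that of Jaffard's lacunary wavelet series \cite{Jlac}.

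Let $\cM$ be a nonempty, at most countable set of modes. We superpose them at widely separated scales, in the spirit of the saturating functions of \cite{J00}. Fix a smooth $\psi:\R\to[0,1]$, compactly supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. For each mode fix unit eigenvectors $e_i$, with coordinates $x_i$, and define $\beta\in[0,\lambda_d]$ by
\[
\beta_i=\min(\lambda_i,\beta),\qquad \sum_i\beta_i=\Tr E-c .
\]
Let $(m_n)_{n\ge1}$ list each element of $\cM$ infinitely often. With the parameters of $m_n$ and a scale $r=r_n\in(0,1)$, put
\[
Y_n(x)=r^H\prod_{i=1}^d\ \sum_{k\in\mathbb Z}\psi\big(r^{-\lambda_i}(nx_i-kr^{\beta_i})\big).
\]
The function $Y_n$ is periodic. Its period cells have diameter at most $d/n$, and its support fills a proportion at most $r^c$ of each cell. Choose the $r_n$ successively so small that
\begin{gather}
r^{\lambda_1}\le2^{-n},\qquad \|Y_n\|_\infty\le 2^{-n}\|Y_{n-1}\|_\infty,\qquad \sum_{1\le k<n}\|Y_k\|_{C^n}\le|\log r|,\label{e:r1}\\
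\|\partial_v^jY_n\|_\infty\le r^{(1-1/n)H-j\lambda_E(v)}\qquad(0\le j\le n,\ |v|=1),\label{e:r2}
\end{gather}
with $Y_0=1$. Condition \eqref{e:r2} can be met because a derivative along $e_i$ costs a factor $r^{-\lambda_i}$ times a constant independent of $r$. Finally let the $U_n$ be independent and uniform in the period cells, and set
\begin{equation}\label{e:X}
X_n(x)=Y_n(x-U_n),\qquad X=\sum_{n\ge1}X_n .
\end{equation}
The series converges uniformly, and $X$ is a stationary random field.

\section{Directional and anisotropic smoothness}\label{s:smooth}

Write $\Delta_uf(x)=f(x+u)-f(x)$. The operator $\Delta_{u_1+\dots+u_k}$ is a sum of translates of the $\Delta_{u_i}$. Raising this identity to a power gives:
\begin{itemize}
\item[$(\star)$] If $u=u_1+\dots+u_k$ and $N\ge kM$, then $\Delta_u^Nf$ is a signed sum of translates of the functions $\Delta^M_{u_i}f$. The number of terms is bounded in terms of $N$ and $k$.
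\end{itemize}

\begin{definition}
For a continuous, compactly supported $f$, for $\tau\in J$ and $v\ne0$, let
\[
s_f(\tau,v)=\sup\big\{\sigma:\ \text{for some }M\ge1,\ \|\Delta^M_{tv}f\|_{L^{1/\tau}}=O(|t|^\sigma)\text{ as }t\to0\big\}.
\]
A \emph{texture} is a compactly supported function, H\"older continuous of some positive order, such that $s_f(0,v)<\infty$ for all $v\neq0$. If $D\in\cD_d$ has eigenvalues $\lambda_i$ and eigenvectors $e_i$, the \emph{critical exponent} of $f$ is
\[
\alpha_f(D,\tau)=\min_i\lambda_i\,s_f(\tau,e_i).
\]
\end{definition}

\begin{remark}
A bound valid for one $M$ is valid for all larger $M$. For $p\ge1$ and any $q$, the description of anisotropic Besov spaces by differences \cite[Theorem~5.8]{T} gives
\[
\alpha_f(D,1/p)=\sup\{s:\ f\in B^s_{p,q}(\R^d,D)\},
\]
which is the exponent studied in \cite{CVb}. For $p<1$ we use the definition by differences.
\end{remark}

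\begin{definition}
A function $s:J\times(\R^d\setminus\{0\})\to(0,\infty)$ is \emph{admissible} if, with the convention $s(\tau,0)=\infty$:
\begin{itemize}
\item[(A1)] each $s(\cdot,v)$ is concave and nondecreasing;
\item[(A2)] each $1/s(\tau,\cdot)$ is a weight;
\item[(A3)] $s(\tau,v)\le s(0,v)(1+T\tau)$, where $T=\Tr\big(1/s(0,\cdot)\big)$.
\end{itemize}
\end{definition}

By (A1) and (A3), each $s(\cdot,v)$ is then continuous on $J$.

\begin{proposition}\label{p:nec}
If $f$ is a texture, then $s_f$ is admissible.
\end{proposition}

These three properties are classical in substance. They express H\"older's inequality, the triangle inequality as used in \cite{DH,BE,CVb}, and Nikol'skii's embedding \cite{N}. We include a short proof that covers $p<1$.

By (A2) we can write $s_f(\tau,v)=H_f(\tau)/\lambda_{D_f(\tau)}(v)$ with $D_f(\tau)\in\cD_d$. Then
\begin{equation}\label{e:col}
\alpha_f(D,\tau)=\min_{v\ne0}\lambda_D(v)s_f(\tau,v)=H_f(\tau)\,\kappa(D,D_f(\tau)).
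\end{equation}
Hence $H_f(\tau)=\max_D\alpha_f(D,\tau)$, and the maximizer $D_f(\tau)$ is unique up to equivalence. We call them the \emph{optimal exponent} and the \emph{optimal anisotropy}. For operator scaling Gaussian fields and commuting matrices, \eqref{e:col} is the formula of \cite[Theorem~4.2]{CVa}.

Finally, the pointwise H\"older exponent $h_f(x)$ is the supremum of the $\eta$ such that $f(x+u)=P(u)+O(|u|^\eta)$ for some polynomial $P$. Put
\[
\omega_N(x,r)=\sup\{|\Delta^N_uf(y)|:\ |y-x|\le r,\ |u|\le r\}.
\]
We use the classical description by differences, which rests on Whitney's approximation theorem (see \cite{J04}). For continuous $f$ and integers $N>\eta$,
\begin{equation}\label{e:pt}
h_f(x)>\eta\ \Longrightarrow\ \omega_N(x,r)=o(r^\eta),\qquad\quad
\omega_N(x,r)=O(r^\eta)\ \Longrightarrow\ h_f(x)\ge\eta .
\end{equation}

\section{Statement of the main results}\label{s:main}

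\begin{theorem}\label{t:1}
For a function $\alpha:\cD_d\times J\to(0,\infty)$, the following are equivalent.
\begin{itemize}
\item[(a)] $\alpha=\alpha_f$ for some texture $f$.
\item[(b)] Each row $\alpha(D,\cdot)$ is concave, nondecreasing and $d$-Lipschitz. Each column $\alpha(\cdot,\tau)$ has the form $H_\tau\,\kappa(\cdot,D_\tau)$ with $H_\tau>0$ and $D_\tau\in\cD_d$.
\item[(c)] There is a nonempty set $\cM\subset\cD_d\times(0,\infty)\times[0,d]$ such that
\[
\alpha(D,\tau)=\inf_{(E,H,c)\in\cM}(H+c\tau)\,\kappa(D,E).
\]
\item[(d)] There is a stationary field $X$ of the form \eqref{e:X} such that, for every realization and every nonzero $\varphi\in C_c^\infty(\R^d)$, the function $\varphi X$ is a texture with $\alpha_{\varphi X}=\alpha$.
\end{itemize}
Moreover, the functions $s_f$ of textures are exactly the admissible functions.
\end{theorem}

The theorem can be read in two ways.
\begin{itemize}
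\item By (b), no further relation links different anisotropies at different values of $p$.
\item By (c), implications between exponents can be tested on single modes. If a texture satisfies any family of bounds $\alpha_f(D_j,\tau_j)\ge a_j$, then the best lower bound that follows for $\alpha_f(D,\tau)$ is the infimum over the modes satisfying the same bounds.
\end{itemize}

The next result shows what becomes of the optimality theorem of \cite{CVb} when $p$ matters. Its first assertion is not a formal consequence of concavity of the rows, since $H_f$ is their \emph{maximum}.

\begin{theorem}\label{t:2}
\begin{enumerate}
\item For every texture, $H_f$ is concave, nondecreasing and $d$-Lipschitz.
\item For every texture, the eigenvalues $\lambda_i(\tau)$ of $D_f(\tau)$ are continuous. On any interval where $\lambda_k<\lambda_{k+1}$, the span of the first $k$ eigenvectors is constant.
\item Let $\tau<\tau'$ in $J$ and $D,D'\in\cD_d$. There is a texture with optimal anisotropy $D$ at $\tau$ and $D'$ at $\tau'$ if and only if
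\[
\kappa(D,D')\,\kappa(D',D)>\tau/\tau'.
\]
\item Let $d=2$, let $U\subset J$ be relatively open, and let $\tau\mapsto L(\tau)$ be a locally constant map from $U$ to the lines through $0$. There is a texture such that $D_f(\tau)\ne I$ exactly for $\tau\in U$, and such that $L(\tau)$ is then the eigenspace of the smaller eigenvalue.
\end{enumerate}
\end{theorem}

So the smoothest direction of a planar texture never turns gradually with $p$. It can jump, even infinitely often, but only by passing through isotropy. If the smoothest directions at $p>p'$ differ, the product of the two ratios $\lambda_2/\lambda_1$ is less than $p/p'$, and this is sharp.

We now turn to singularities. For a mode $m=(E,H,c)$, an admissible $s$ and $\eta>0$, put
\begin{gather*}
\delta_m(\eta)=\min\Big(d,\ \inf_{0<t\le H/\eta}\frac{\sum_i\max(\lambda_i,t)-c}{t}\Big),\\
\delta_s(\eta)=\sup\{\delta_m(\eta):\ s_m\ge s,\ H<\eta\lambda_d\}.
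\end{gather*}
The first expression comes from covering boxes by balls of the best radius, as in Falconer's singular value function \cite{F}. It is continuous and nondecreasing in $\eta$, and it does not change when $m$ is multiplied by a positive number. Below, $\dim$ is the usual Hausdorff dimension, and $\dim\emptyset=\sup\emptyset=0$.

\begin{theorem}\label{t:3}
Every texture satisfies
\[
\dim\{x:\ h_f(x)<\eta\}\le\delta_{s_f}(\eta)\qquad\text{for all }\eta>0 .
\]
For every admissible $s$, there is a texture with $s_f=s$ for which equality holds for all $\eta>0$.
\end{theorem}

\begin{remark}
Let $J=[0,\infty)$ and $s=s_m$ with $c>0$. If $s_{m'}\ge s_m$, rescale $m'$ so that $\min(H'/H,c'/c)=1$. Then $\lambda_{E'}\le\lambda_E$, $H'\ge H$ and $c'\ge c$. It follows that $\delta_s(\eta)=\delta_m(\eta)$ for $\eta>H/\lambda_d$.

In the plane, the modes $(I,H,\frac54)$ and $(\mathrm{diag}(\frac12,1),H,\frac54)$ have the same isotropic row $H+\frac54\tau$. For $\eta>H$ their bounds are respectively
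\[
\min\Big(2,\frac{3\eta}{4H}\Big)\qquad\text{and}\qquad\min\Big(2,\max\Big(\frac12,\frac{\eta}{4H}\Big)\Big).
\]
The first is the value given by the isotropic formula of \cite{J00}. The second is strictly smaller for $H<\eta<8H$, so no texture with the second table attains the isotropic value there. Failure of the isotropic formalism for particular anisotropic functions goes back to \cite{B98}.
\end{remark}

\section{Proof of Theorem~\ref{t:1}}\label{s:p1}

We first check the necessary conditions.

\begin{proof}[Proof of Proposition~\ref{p:nec}]
The quantity $\|g\|_{L^{1/\tau}}$ is log-convex in $\tau$, and the supports of the functions $\Delta^M_{tv}f$ have bounded measure. This gives (A1). H\"older continuity gives $s_f>0$. By $(\star)$, the sets $\{v:s_f(\tau,v)\ge a\}$ are subspaces. So (A2) holds at $\tau=0$, and it holds at every $\tau$ once (A3) shows that $s_f$ is finite.

Take a basis $(e_i)$ adapted to $1/s_f(0,\cdot)$ and numbers $0<\sigma_i<s_f(0,e_i)$. Let $g=\Delta^M_{tv}f$ with $t$ small, and suppose $y=\|g\|_\infty=|g(x)|>0$. By $(\star)$ there are $N$ and $b>0$, independent of $t$, such that $\|\Delta_u^Ng\|_\infty\le y/2$ for all $u$ in
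\[
R=\Big\{\sum t_ie_i:\ |t_i|\le (by)^{1/\sigma_i}\Big\}.
\]
For each $u\in R$, one of the points $x+u,\dots,x+Nu$ therefore lies in $G=\{|g|\ge2^{-N-1}y\}$. Hence $|G|\ge|R|/N$, and
\[
\|g\|_{L^{1/\tau}}\ge b'\,\|g\|_\infty^{1+\tau\sum_i1/\sigma_i}
\]
with $b'>0$ independent of $t$. Letting $\sigma_i\to s_f(0,e_i)$ gives (A3).
\end{proof}

The following separation lemma is the main step. A \emph{tangent} of a concave function on $J$ means its tangent line at an interior point of differentiability.

\begin{lemma}\label{l:sep}
Let $s$ be admissible, $v_0\ne0$, and let $\ell$ be a tangent of $s(\cdot,v_0)$. There is a linear form $\xi$ such that $\xi(v_0)\neq0$ and
\[
\xi(v)\ne0\quad\Longrightarrow\quad s(\tau,v)\le\ell(\tau)\ \text{ for all }\tau\in J .
\]
\end{lemma}

\begin{proof}
Let $\tau_0$ be the point of tangency. Put $g_v=s(\cdot,v)-\ell$, with $g_0\equiv+\infty$. It suffices to show that $v_0$ is not in the span of the vectors $w$ for which $g_w$ is positive somewhere. Suppose on the contrary that $v_0=\sum_jw_j$ with $g_{w_j}(\tau_j)>0$. By continuity we may take the $\tau_j$ interior to $J$. Write $v_0=z_-+z_+$, where $z_+$ collects the terms with $\tau_j\ge\tau_0$.

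Say that $z$ is \emph{spent at} $t$ if $g_z(t)\le0$ and the right derivative $g_z'(t+)$ is $\le0$. By concavity, $z$ is then spent at all later interior points. If $z$ is spent at $t$ and $g_w(t)>0$, then $g_z<g_w$ near $t$. By \eqref{e:iso}, $g_{z-w}=g_z$ near $t$, so $z-w$ is also spent at $t$.

If $z_+$ were spent at $\tau_0$, we could subtract its terms one at a time, in increasing order of $\tau_j$, and conclude that $0$ is spent. This is absurd. The same argument applies to $z_-$, with the order reversed and with left derivatives. Since right derivatives do not exceed left derivatives, we obtain
\begin{equation}\label{e:alt}
\begin{aligned}
g_{z_+}(\tau_0)>0\quad&\text{or}\quad g_{z_+}'(\tau_0+)>0,\\
g_{z_-}(\tau_0)>0\quad&\text{or}\quad g_{z_-}'(\tau_0+)<0 .
\end{aligned}
\end{equation}

Compare the values and the right derivatives of $g_{z_+}$ and $g_{z_-}$ at $\tau_0$. If these data differ, one function is strictly smaller than the other just to the right of $\tau_0$. By \eqref{e:iso}, the smaller one coincides there with $g_{v_0}$. Its value and right derivative at $\tau_0$ then vanish, contrary to \eqref{e:alt}. If the data agree, the common value is at most $g_{v_0}(\tau_0)=0$ by (A2). Then \eqref{e:alt} makes the common derivative both positive and negative.
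\end{proof}

\begin{remark}
Concave families of filtrations also describe positivity of toric vector bundles. There the analogous passage, from nef to globally generated, can fail \cite{DJS}. The proof above uses the fact that $\tau$ runs over an interval.
\end{remark}

\begin{proposition}\label{p:env}
Every admissible $s$ is the infimum of the functions $s_m$ lying above it.
\end{proposition}

\begin{proof}
The function $s(\cdot,v_0)$ is continuous, concave and nondecreasing, so it is the infimum of its tangents. Let $\ell(\tau)=H+c\tau$ be one of them, and take $\xi$ from Lemma~\ref{l:sep}. By (A1) and (A3),
\[
0\le c\le T s(0,v_0)\le TH .
\]
If $c=0$, replace it by an arbitrarily small number in $(0,TH]$; this only raises $\ell$. Define a weight by
\[
\lambda_E(v)=\max\Big(\mathbf 1_{\{\xi(v)\neq0\}},\ \frac{c}{T\,s(0,v)}\Big).
\]
By \eqref{e:trace}, $\Tr E\ge c$, so $m=(E,H,c)$ is a mode. By (A3),
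\[
\frac{c\,s(\tau,v)}{T\,s(0,v)}\le \frac cT+c\tau\le\ell(\tau).
\]
Together with Lemma~\ref{l:sep}, this gives $s_m\ge s$. Finally $\lambda_E(v_0)\ge1$, so $s_m(\cdot,v_0)\le\ell$.
\end{proof}

\begin{proposition}\label{p:real}
Let $s$ be an infimum of functions $s_m$ over a nonempty set of modes, with $\inf s>0$. Then $s$ is the infimum over an at most countable subset. If $\cM$ is any at most countable set of modes with infimum $s$, the field \eqref{e:X} has the following property: for every realization and every nonzero $\varphi\in C^\infty_c(\R^d)$, the function $f=\varphi X$ is a texture with $s_f=s$.
\end{proposition}

\begin{proof}
For rational $\tau\in J$ and rational $a>0$, the subspace $\{s(\tau,\cdot)\ge a\}$ is the intersection of the subspaces $\{s_m(\tau,\cdot)\ge a\}$, hence of finitely many of them. Collect the modes so obtained. Their infimum agrees with $s$ at rational $\tau$, and therefore everywhere by concavity.

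\emph{Lower bound on $s_f$.} Fix $\tau$, a unit vector $v$, a number $0<\sigma<s(\tau,v)$ and an integer $M\ge\sigma$. For $n\ge M$ use the parameters of $m_n$, and put $\rho_n=r^{\lambda_E(v)}\le2^{-n}$. By \eqref{e:r2} and Leibniz's rule,
\[
|\Delta^M_{tv}(\varphi X_n)|\le Cr^{(1-1/n)H}\min(1,|t|/\rho_n)^M .
\]
The support of this function has measure at most $Cr^c$. Here $C$ does not depend on $n$ or $t$. Since $r^{H+c\tau}\le\rho_n^{s(\tau,v)}$, we get
\[
\|\Delta^M_{tv}(\varphi X_n)\|_{L^{1/\tau}}\le C\rho_n^{(1-1/n)s(\tau,v)-\sigma}\,|t|^\sigma .
\]
The coefficients decay at least geometrically for large $n$, and the layers with $n<M$ are smooth. Summing, with $p$-th powers if $p<1$, gives $s_f\ge s$. The case $\tau=0$, $M=1$ with $\sigma$ small shows that $f$ is H\"older continuous.

\emph{Upper bound on $s_f$.} Fix $m\in\cM$ and $v\ne0$. Put $\lambda=\lambda_E(v)$ and take any $M>H/\lambda$. Let $n\to\infty$ along the indices with $m_n=m$, and put $t=ar^\lambda/n$ with a small constant $a\in(0,1)$.

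In the variables $y_i=r^{-\lambda_i}(nx_i-k_ir^{\beta_i})$, a bump of $Y_n$ is $r^H\Psi(y)$ with $\Psi(y)=\prod_i\psi(y_i)$. The step $tv$ becomes $aw_n$, where $w_n=(r^{\lambda-\lambda_i}v_i)_i$ tends to some $w\neq0$. If $a$ is small, a difference of order $M$ meets at most one bump. Also $\Delta^M_{aw}\Psi\not\equiv0$, because $\Psi$ is nonzero and compactly supported. Hence, for some $b>0$ and all large $n$, we have $|\Delta^M_{tv}X_n|\ge br^H$ on a proportion at least $br^c$ of each cell. By \eqref{e:r1}, uniformly in space,
\begin{equation}\label{e:dom}
\Delta^M_{tv}f=\varphi\,\Delta^M_{tv}X_n+O\big(tr^H+t^M|\log r|+2^{-n}r^H\big)=\varphi\,\Delta^M_{tv}X_n+o(r^H).
\end{equation}
Restrict to a ball on which $|\varphi|$ is bounded below. Since the cells shrink,
\[
\|\Delta^M_{tv}f\|_{L^{1/\tau}}\ge b'r^{H+c\tau}\ge b'\,t^{s_m(\tau,v)}
\]
for some $b'>0$. This holds for every large $M$, so $s_f\le s_m$.
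\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{t:1}]
An admissible function is bounded below by a positive constant, by (A1) and (A2). So Propositions~\ref{p:nec}--\ref{p:real} prove the last assertion. Propositions~\ref{p:nec} and~\ref{p:env}, with \eqref{e:col}, give (a)$\Rightarrow$(c). Clearly (d)$\Rightarrow$(a).

Assume (c) and put $s=\inf_{\cM}s_m$. Then $\alpha(D,\tau)=\inf_v\lambda_D(v)s(\tau,v)$, and $\inf s=\alpha(I,0)>0$. Proposition~\ref{p:real} gives (d). Each row is an infimum of affine functions with slopes in $[0,d]$, and the columns are given by \eqref{e:col}. So (b) holds too.

Finally assume (b), and put $s(\tau,v)=H_\tau/\lambda_{D_\tau}(v)$. Then $\alpha(D,\tau)=\min_i\lambda_is(\tau,e_i)$ in any eigenbasis of $D$. It remains to show that $s$ is admissible. Property (A2) is clear.

Complete $v$ to a basis. Let $D^\eps\in\cD_d$ have eigenvalue $\eps$ on $v$ and equal eigenvalues on the other basis vectors. Then $\alpha(D^\eps,\tau)/\eps\to s(\tau,v)$ as $\eps\to0$, which gives (A1).

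For (A3), take a basis adapted to $\lambda_{D_0}$ with $e_k=v$, and put $\lambda_i=\lambda_{D_0}(e_i)$. Thus $\lambda_is(0,e_i)=H_0$ for all $i$, and $T=d/H_0$. Let $D$ have eigenvalue $\lambda_k-\eps$ on $e_k$ and $\lambda_i+\eps/(d-1)$ on each other $e_i$. For small $\tau$ we have $\alpha(D,\tau)\le\alpha(D,0)+d\tau<H_0$. The minimum defining $\alpha(D,\tau)$ is therefore attained at $i=k$, and
\[
(\lambda_k-\eps)\big(s(\tau,v)-s(0,v)\big)\le d\tau .
\]
Concavity extends this inequality to all $\tau\in J$. Letting $\eps\to0$ gives (A3).
\end{proof}

\section{Proof of Theorem~\ref{t:2}}\label{s:p2}

\emph{(1)} As a maximum of rows, $H_f$ is nondecreasing and $d$-Lipschitz. For concavity, write $s_f=\inf_{\cM}s_m$. To each pair $j=(m,i)$ attach the $i$-th coordinate form $\xi_j$ of an eigenbasis of $m$, and the function $w_j(\tau)=\lambda_i/(H+c\tau)$. Then
\[
1/s_f(\tau,v)=\sup\{w_j(\tau):\ \xi_j(v)\ne0\}.
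\]
By \eqref{e:trace},
\[
\frac d{H_f(\tau)}=\int_0^\infty\operatorname{rank}\{\xi_j:\ w_j(\tau)>a\}\,da=\sup_B\sum_{j\in B}w_j(\tau),
\]
where $B$ ranges over the sets of $d$ indices for which $(\xi_j)_{j\in B}$ is a basis.

In the second equality, $\ge$ is clear. For $\le$, let $a_k$ be the supremum of the $a$ at which the rank is at least $k$. One can choose the $\xi_{j_k}$ successively, each independent of its predecessors, with $w_{j_k}(\tau)>a_k-\eps$; and the integral equals $\sum_ka_k$.

Thus $H_f$ is an infimum of harmonic means of the positive affine functions $1/w_j$. Such means are concave, and so is $H_f$.

\medskip\noindent
\emph{(2)} By (A1), (A3) and the positivity of $s_f(0,v)$, for $0<\tau<\tau'$ we have
\begin{equation}\label{e:ratio}
1\le\frac{s_f(\tau',v)}{s_f(\tau,v)}<\frac{\tau'}\tau,\qquad 1\le\frac{s_f(\tau,v)}{s_f(0,v)}\le1+T\tau .
\end{equation}
So $\log s_f(\cdot,v)$ is continuous, uniformly in $v$. If $a>0$ is not a value of $1/s_f(\tau,\cdot)$, the subspace $\{1/s_f(\tau',\cdot)\le a\}$ is therefore the same for all $\tau'$ near $\tau$. Since $H_f$ is continuous, both assertions follow.

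\medskip\noindent
\emph{(3)} Necessity is trivial if $\tau=0$. Otherwise \eqref{e:ratio} gives
\[
\kappa(D,D')\ge\frac{H_f(\tau)}{H_f(\tau')},\qquad \kappa(D',D)>\frac{\tau}{\tau'}\cdot\frac{H_f(\tau')}{H_f(\tau)},
\]
and we multiply these inequalities. Conversely, assume the condition. For small $H>0$ there is $H'$ with
\[
\frac{H+\tau}{\kappa(D,D')}\le H'\le(H+\tau')\,\kappa(D',D).
\]
For $m=(D,H,1)$ and $m'=(D',H',0)$, we then have $s_m\le s_{m'}$ at $\tau$ and $s_{m'}\le s_m$ at $\tau'$, in every direction. Apply Proposition~\ref{p:real} to $\{m,m'\}$.

\medskip\noindent
\emph{(4)} Let $a(\tau)=\log(2+\tau)$, and let $\ell_t(\tau)=H_t+c_t\tau$ be its tangent line at $t\in J$. Put $E_t=I$ if $t\notin U$. For $t\in U$, let $E_t$ have eigenvalue $\frac12$ on $L(t)$ and $1$ on $L(t)^\perp$. The triples $(E_t,H_t,c_t)$ are modes. By Proposition~\ref{p:real}, some texture has
\[
s_f(\tau,v)=\inf_{t\in J}\ell_t(\tau)/\lambda_{E_t}(v)\ge a(\tau).
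\]
Taking $t=\tau$ gives equality, unless $\tau\in U$ and $v\in L(\tau)$. In that case the quotient is at least $2a(\tau)$ for $t$ near $\tau$. For the other $t$, it exceeds $a(\tau)$ by a fixed amount, by strict concavity. Hence $s_f(\tau,v)>a(\tau)$ exactly in that case. \qed

\section{Proof of Theorem~\ref{t:3}}\label{s:p3}

\subsection*{The upper bound}

Fix a texture $f$ and $\eta>0$, and write $s=s_f$. For $c>0$ define
\[
\phi_c(v)=\inf_{\tau\in J}\frac{\eta+c\tau}{s(\tau,v)}\quad(v\neq0),\qquad
\theta_c(v)=\inf\big\{a>0:\ v\in\spn\{\phi_c<a\}\big\}.
\]
By (A3), $\phi_c$ is bounded below by a positive constant. Hence $\theta_c$ is a weight, say $\theta_c=\lambda_{E_c}$, with eigenvalues $\lambda_i(c)$. It is nondecreasing in $c$, and $\theta_c\le\phi_c$. So whenever $c\le\Tr E_c$, the triple $m(c)=(E_c,\eta,c)$ is a mode with $s_{m(c)}\ge s$.

Let $\delta$ be the supremum of $\delta_{m(c)}(\eta)$ over the $c>0$ with $c\le\Tr E_c$ and $\lambda_d(c)\ge1$. We shall prove
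\begin{equation}\label{e:goal}
\dim\{h_f<\eta\}\le\delta .
\end{equation}
This suffices. Indeed, $\delta\le\delta_s(\eta')$ for every $\eta'>\eta$, and $\{h_f<\eta'\}$ is a countable union of sets $\{h_f<\eta\}$ with $\eta<\eta'$.

\begin{lemma}\label{l:box}
Let $c,\eps>0$. There is a basis $(e_i)$ such that the boxes
\[
R(c,r)=\Big\{\sum t_ie_i:\ |t_i|\le r^{\lambda_i(c)+\eps}\Big\}
\]
satisfy, for every large $N$ and every $b>0$,
\[
\sup_{u\in R(c,r)}\big|\{|\Delta_u^Nf|>br^\eta\}\big|=O(r^c)\qquad(r\to0).
\]
\end{lemma}

\begin{proof}
If $a$ is a positive value of $\theta_c$, then $\{\theta_c\le a\}=\spn\{\phi_c<a'\}$ for all $a'>a$ close to $a$. Extending bases along the chain, we get an adapted basis with $\phi_c(e_i)<\lambda_i(c)+\eps$. By continuity of $s$, there are $\tau_i>0$ and $\sigma_i<s(\tau_i,e_i)$ with
\[
(\lambda_i(c)+\eps)\,\sigma_i\ge\eta+c\tau_i .
\]
For large $M$ and $|t|\le r^{\lambda_i(c)+\eps}$, Chebyshev's inequality in $L^{1/\tau_i}$ then gives $|\{|\Delta^M_{te_i}f|>br^\eta\}|=O(r^c)$, for every $b>0$. We conclude by $(\star)$.
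\end{proof}

Suppose first that $\lambda_d(c)\ge1$ for all $c>0$. Then $m(c)$ is a mode for $c\le1$, and $\delta_{m(c)}(\eta)\ge d-c$. So $\delta=d$ and there is nothing to prove. We may therefore fix $c_*>0$ with $\lambda_d(c_*)<1$. Put $t_*=\lambda_1(c_*)$.

\medskip\noindent
\emph{Choice of the boxes.} Since $f$ is H\"older continuous, there is $A>0$ such that $\|\Delta_uf\|_\infty=o(r^\eta)$ uniformly for $|u|\le r^A$. Let $0<\eps<c_*$. Descend from $dA+1$ in steps of $\eps$, and stop at the first value where $\lambda_d<1$. This gives numbers
\[
0<c_0<\dots<c_{K-1}=dA+1,\qquad c_k=c_0+k\eps .
\]
They satisfy $\lambda_d(c_0)<1$, while $\lambda_d(c_k)\ge1$ and $c_k>c_*$ for $1\le k<K$.

For $1\le k<K$ put $R_k=R(c_k,r)$. Let $R_0$ and $R_K$ be the balls centred at $0$ of radii $(N+1)r$ and $r^A$. We also apply Lemma~\ref{l:box} to $c_0$, with $\eps$ replaced by a positive number less than $1-\lambda_d(c_0)$. The resulting box contains $R_0$ for small $r$. Fix $N>\eta$ large enough for all these applications of the lemma, and put $b=2^{-N-1}$.

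Let $u_0,\dots,u_K$ be independent, with $u_k$ uniform in $R_k$. Put
\[
g_k=\Delta^N_{u_k}\cdots\Delta^N_{u_0}f,\qquad \mathcal A_k(z)=\big\{|g_k(z)|>b^{k+1}r^\eta\big\}.
\]
For small $r$, all the events $\mathcal A_K(z)$ are empty.

\medskip\noindent
\emph{Singular points.} If $h_f(x)<\eta$, then by \eqref{e:pt} we have $\omega_N(x,r)>r^\eta$ for arbitrarily small dyadic $r$. For such an $r$, take $y,u$ with $|y-x|\le r$, $|u|\le r$ and $|\Delta^N_uf(y)|>r^\eta$. For every $w$ one has the classical identity (see \cite{DL})
\[
\Delta^N_uf(y)=\sum_{j=1}^N(-1)^j\binom Nj\Big(\Delta^N_{jw}f(y+ju)-\Delta^N_{u+jw}f(y)\Big).
\]
It follows by summing $(-1)^{j+k}\binom Nj\binom Nk f(y+ju+jkw)$ in the two possible orders.

One of the $2N$ differences on the right therefore exceeds $br^\eta$ in absolute value for a proportion at least $1/(2N)$ of the $w$ with $|w|\le r$. Its base point $z$ does not depend on $w$, and its step lies in $R_0$. Hence
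\[
|z-x|\le(N+1)r,\qquad \mathbb P(\mathcal A_0(z))\ge\pi_0:=(2N)^{-1}(N+1)^{-d}.
\]
As $\mathcal A_K(z)$ is empty, $z$ belongs to one of the sets
\[
Z_k(r)=\big\{z:\ \mathbb P\big(\mathcal A_{k-1}(z)\setminus\mathcal A_k(z)\big)\ge\pi_0/K\big\},\qquad1\le k\le K .
\]

\medskip\noindent
\emph{Covering $Z_k(r)$.} The random set $G=\{|g_{k-1}|>b^{k+1}r^\eta\}$ is independent of $u_k$. The function $g_{k-1}$ is a signed sum of boundedly many translates of $\Delta^N_{u_{k-1}}f$. So Lemma~\ref{l:box} gives $|G|\le Cr^{c_{k-1}}$, with a deterministic constant.

On the event $\mathcal A_{k-1}(z)\setminus\mathcal A_k(z)$, expanding $g_k=\Delta^N_{u_k}g_{k-1}$ shows that $z+ju_k\in G$ for some $1\le j\le N$. Therefore
\[
\mathbb E\,|G\cap(z+NR_k)|\ge\frac{\pi_0}{KN}\,|R_k|\qquad\text{for }z\in Z_k(r).
\]
Take a maximal disjoint family of sets $z+NR_k$ with $z\in Z_k(r)$. It follows that $Z_k(r)$ is covered by at most $Cr^{c_{k-1}}/|R_k|$ translates of $2NR_k$.

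For $k=K$ this number is $O(r)$, so $Z_K(r)$ is empty for small $r$. Now let $1\le k<K$ and $0<t\le1$, and put
\[
F_k(t)=\frac{\sum_i\max(\lambda_i(c_k),t)-c_k}{t}.
\]
Cutting the boxes into pieces, we cover the $(N+1)r$-neighbourhood of $Z_k(r)$ by at most
\[
Cr^{-tF_k(t)-(d+1)\eps}
\]
balls of radius $r^t$.

We have $t_*\le\lambda_1(c_k)$, so $F_k(t)=(\Tr E_{c_k}-c_k)/t$ on $(0,t_*]$. If $c_k\le\Tr E_{c_k}$, the infimum of $F_k$ on $(0,1]$ is thus attained in $[t_*,1]$, and we use a minimizer there. Otherwise we use $t=t_*$, where $F_k<0$. Summing over dyadic $r$ gives
\[
\dim\{h_f<\eta\}\le\delta+(d+1)\eps/t_* .
\]
Since $t_*$ does not depend on $\eps$, this proves \eqref{e:goal}.

\subsection*{Sharpness}

Let $s$ be admissible, and take an at most countable set $\cM$ of modes with infimum $s$. For each rational $\eta>0$ with $\delta_s(\eta)>0$, add to $\cM$ a sequence of modes approaching the supremum that defines $\delta_s(\eta)$. The infimum is unchanged. By Proposition~\ref{p:real}, $f=\varphi X$ satisfies $s_f=s$ for any realization and any nonzero $\varphi\in C_c^\infty(\R^d)$.

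The function $\delta_s$ is nondecreasing and left continuous. So it is enough to prove
\begin{equation}\label{e:low}
\dim\{h_f\le\eta\}\ge\delta_m(\eta)\qquad\text{for }m\in\cM\text{ with }H<\eta\lambda_d .
\end{equation}
Write $\delta=\delta_m(\eta)$, which we may assume positive. Put
\[
\gamma=H/\eta<\lambda_d,\qquad \mu_i=\min(\lambda_i,\max(\beta,\gamma)).
\]
For the indices $n$ with $m_n=m$, let
\[
S_n=U_n+\big\{x:\ \operatorname{dist}(nx_i,r^{\beta_i}\mathbb Z)\le r^{\mu_i}/4\ \text{ for all }i\big\}.
\]

Let $x\in S_n$. If $\mu_i=\lambda_i$, the $i$-th factor of $X_n$ equals $1$ at $x$. Otherwise $\mu_i\ge\gamma$, and changing $x_i$ by at most $r^\gamma$ makes this factor equal to $1$. Fix $M>\eta$, and put $t=ar^{\lambda_d}/n$ as in the proof of Proposition~\ref{p:real}. A further move along $e_d$, of length at most $r^{\lambda_d}$, reaches a point where $|\Delta^M_{te_d}X_n|\ge br^H$ for a constant $b>0$. If $\varphi(x)\ne0$ and $n$ is large, \eqref{e:dom} gives
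\[
\omega_M(x,Cr^\gamma)\ge b'r^{\gamma\eta}.
\]
By \eqref{e:pt}, $h_f(x)\le\eta$ whenever $\varphi(x)\neq0$ and $x$ lies in infinitely many $S_n$.

Let $w_n$ be the indicator of $S_n$ divided by its mean. We claim that
\begin{equation}\label{e:frost}
\int_Bw_n\le C\varrho^\delta\qquad\text{for all balls $B$ of radius }\varrho\le1,
\end{equation}
with $C$ independent of $n$. In the coordinates $nx_i$, the density $w_n$ is a product of one-dimensional periodic densities of mean $1$. The $i$-th has period $r^{\beta_i}$ and is carried by intervals of length $r^{\mu_i}/2$. For each $i$, either $\beta_i=\beta$ or $\beta_i=\mu_i$. Hence a cube of side $r^t$ has mass at most $Cr^{dt}$ if $t\le\beta$. If $t\ge\beta$, its mass is at most $Cr^{e(t)}$, where
\[
e(t)=\Tr E-c+\sum_i(t-\mu_i)_+ .
\]
If $\gamma\le\beta$, then $e(t)=dt$. If $\gamma>\beta$, then $e(t)=\sum_i\max(\lambda_i,t)-c\ge\delta t$ for $\beta\le t\le\gamma$, and $e$ has slope $d\ge\delta$ beyond $\gamma$. Returning to the original coordinates, the integral in \eqref{e:frost} is at most
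\[
Cn^{-d}\max\big((n\varrho)^\delta,(n\varrho)^d\big)\le C\varrho^\delta .
\]

Fix $0<\delta'<\delta$. Let $\nu_0$ be the uniform probability measure on a closed ball where $\varphi\ne0$. We define $\nu_{j+1}=w_{n_{j+1}}\nu_j$ along an increasing sequence of indices, chosen as follows. The density of $\nu_j$ is bounded. So by \eqref{e:frost} there is $\varrho_j\le1$ such that, whatever the choice of $n_{j+1}$, we have $\nu_{j+1}(B)\le\varrho^{\delta'}$ for all balls of radius $\varrho\le\varrho_j$. The density of $\nu_j$ is also Riemann integrable, and the periods of $w_n$ tend to $0$. So we can take $n_{j+1}$ large enough that
\[
|\nu_{j+1}(B)-\nu_j(B)|\le2^{-j-2}\varrho_j^{\delta'}\qquad\text{for all balls }B .
\]
By induction, the $\nu_j$ have mass at least $\frac12$ and satisfy $\nu_j(B)\le C\varrho^{\delta'}$ with a common constant. A weak limit has the same properties, and it is carried by the intersection of the initial ball with $\bigcap_jS_{n_j}$. The mass distribution principle gives $\dim\{h_f\le\eta\}\ge\delta'$. Letting $\delta'\to\delta$ proves \eqref{e:low}. \qed

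\end{document}
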